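# Kernelization of multiplicative updates, at what price?

Claude

*Autonomous unpublished manuscript*

**Abstract**

Multiplicative updates learn one feature out of $N$ with $O(\log N)$ mistakes, and their matrix versions can be kernelized at a cost polynomial in the rank of the instances. We prove that a polynomial cost is unavoidable. We let an algorithm evaluate arbitrary, adaptively chosen functions of $k$ instances at a time, and count only the bits it receives. For fixed $k$, learning one feature with $N^{o(1)}$ mistakes takes $N^{1-o(1)}$ bits deterministically and at least $N^{1/2-o(1)}$ bits with randomization. Polylogarithmic cost requires $k\ge(\log N)^{1-o(1)}$, and $k=\log_2N+1$ suffices. We then characterize efficient kernelizability for all margin problems defined by rotationally invariant matrix norms or sign invariant vector norms. Whenever some kernel algorithm of bounded order solves such a problem efficiently, so does the Perceptron with a suitable kernel.

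*Keywords:* Kernelization, multiplicative updates, Perceptron, rotational invariance, multiparty communication complexity.

## 1. Introduction

The kernel trick [BGV92] lets an algorithm learn from instances that are too large to read. The algorithm sees a few numbers, each computed from a pair of instances, and its cost does not depend on the number $N$ of features. Multiplicative updates such as Winnow [Lit88] handle large $N$ in another way: they read every feature, but their mistake bounds grow only with $\log N$. Whether one algorithm can have both advantages is an old question.

Warmuth, Kotłowski and Zhou [WKZ14] showed that kernelizability amounts to rotational invariance, and deduced that the Matrix Exponentiated Gradient (EG) algorithm [TRW05] can be kernelized. Their kernel matrix grows with the rank of the instances, and a vector placed on the diagonal of a matrix can have rank $N$. They suggested that multiplicative updates must pay for the rank. This leaves several possibilities open. There might be a lift of lower rank, a tensor version of the update, a kernel with more than two arguments, or a nonlinear algorithm that uses the kernel matrix in a new way.

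In this paper we rule out all of these. We say that an algorithm has *order $k$* if it sees its instances only through functions of at most $k$ instances at a time. The functions are arbitrary, computation is free, and the cost is the number of bits returned. Every kernelized algorithm that reads its kernel values to finite precision has order 2, whatever its feature map.

Our first result concerns the simplest task on which multiplicative updates excel: the instances lie in $\{\pm1\}^N$ and the label is one of the features. If an algorithm of order $k$ has mistake bound $M$ and reads $c$ bits in its first $4M$ trials, then

$$N\le c\,(4M)^{O(k\log k)}\ \text{ (deterministic)},\qquad N\le c^2\,(4M)^{O(k\log k)}\ \text{ (randomized)}.$$

For matrix instances the same holds with the rank in place of $N$.

Our second result says that this task, together with plain shattering, is the only obstruction. Let the weights and instances be bounded in any two rotationally invariant matrix norms, or any two sign invariant vector norms. We define a combinatorial dimension that determines the cost of kernelized learning, up to polynomials and a factor of 8 in the margin. The upper bound is attained by the kernel Perceptron. Thus on these problems the additive updates are, up to polynomials, as strong as all kernel algorithms of bounded order.

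### Relationship to previous work

Earlier negative results restrict the algorithm or the feature map. Khardon, Roth and Servedio [KRS05] proved that simulating Winnow over the monomial features is #P-hard, which does not cover other algorithms with Winnow's guarantee. The bounds of [BES02, WV05] that hold for all feature maps require linear predictions. The bounds for rotationally invariant algorithms [Ng04, WV05] allow nonlinear predictions but fix the feature map. Kernels with more than two arguments were used for $\ell_p$ regularization in [SSR17]. Our bound lets the algorithm, the feature map and the order vary together.

Algorithms of order $k$ are the *bounded collusion protocols* of [KMS19, KMZ20], with one party per instance. For $k=1$ our task is a form of the hide-and-seek problem [Sha14]. There independent instances stay independent given the answers, which fails for $k=2$. With only $k+1$ instances the model is number-on-forehead communication, where set disjointness has a square root lower bound for randomized protocols [She14] and a linear one for deterministic protocols [RY15]. A learner has many more than $k+1$ instances. Merging them into $k+1$ groups does not reduce our task to disjointness, because $k$ of the groups already reveal the target.

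Our proof evaluates a protocol on complex valued "distributions". It uses repeated Cauchy–Schwarz steps in the tradition of [BNS92], and it bounds a derivative of the acceptance probability, as in [She14]. The passage from $k+1$ instances to many adapts the idea behind the cross theorems for separately analytic functions [JP11]. The new ingredients are Lemmas 2.5 and 2.7.

Our feature map is related to the generalized Mazur maps of [OS94, CD23]. The characterization resembles the equivalence of sketching and embedding for norms [AKR18]. Learnability alone does not imply an embedding with a margin [ALMW26], whereas for our problems kernelized learnability does.

### Multiplicative updates and particular feature maps

Our lower bound concerns methods that work for every feature map, as the kernel trick and the constructions of [WKZ14] do. A particular feature map may have structure that allows an efficient multiplicative update, as with path kernels [TW03]. In particular, we do not prove that DNF formulas are hard to learn. We prove that no generic kernelization supplies the mistake bound of Winnow at low cost.

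Some limit on precision is also needed, since one exact real number can encode a whole instance. Section 4 removes this limit for kernels that treat the features symmetrically.

### Outline of the paper

Section 2 defines the model and proves the lower bound. Section 3 gives the characterization, and Section 4 applies both results. Section 5 lists open problems. The appendix proves two facts from complex analysis and records a consequence for set disjointness.

## 2. Kernelization via queries

In trial $t$ an instance $x_t$ arrives. The algorithm makes queries, predicts a label, and then receives the true label $y_t\in\{\pm1\}$.

**Definition 2.1.** *A* query of order $k$ *names at most $k$ of the instances that have arrived and a Boolean function. Its answer is the value of the function on these instances. An algorithm has* order $k$ *if such queries are its only access to the instances. The queries may depend on past labels, past answers and random coins.*

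Reading a kernel value to $b$ bits takes $b$ queries of order 2. For a randomized algorithm, a mistake bound refers to the expected number of mistakes on each fixed sequence. Throughout, $k\ge2$, $T\ge2$, $c\ge1$ and $M\ge1$ are integers, and

$$L=L(k,T)=T^{\,7(k+1)\ln(30(k+1))}.$$

In the *single feature problem*, $x_t\in\{\pm1\}^N$ and $y_t=x_{t,i}$ for an unknown target $i$.

**Theorem 2.2.** *Suppose an algorithm of order $k$ for the single feature problem makes at most $c$ queries in the first $T$ trials.*

*(a) If it is deterministic and $c<N/L$, then on some sequence it errs in all of these trials.*

*(b) If the instances and the target are uniform and independent, then its expected number of mistakes in these trials is at least*
$$T\Big(\frac12-\frac{c^2L}{N}-\sqrt{\frac LN}\Big).$$

Setting $T=4M$ gives the following.

**Corollary 2.3.** *If the algorithm has mistake bound $M$ and makes at most $c$ queries in the first $4M$ trials, then $N\le64c^2L(k,4M)$. If it is deterministic, then $N\le cL(k,4M)$.*

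Reading all the instances takes $NT$ queries, so the deterministic bound has the right dependence on $N$. If $M$ and $c$ are polylogarithmic in $N$, then the corollary forces $k=\Omega(\log N/(\log\log N)^2)$. This is nearly tight as well. Predicting with the majority of the features that are consistent with all past mistakes gives at most $\log_2N$ mistakes, and each prediction is a single query of order $\lfloor\log_2N\rfloor+1$.

### Hiding a column:

Let $Z\in\{\pm1\}^{T\times N}$ have columns $Z^1,\dots,Z^N$. We write $\mathbb E$ for the expectation under the uniform distribution. We write $\mathbb E_*$ for the expectation when, in addition, one uniformly chosen column is overwritten with ones.

A *$k$-cylinder* is a product of $\{0,1\}$-valued functions of $Z$, each depending on at most $k$ rows. A deterministic procedure that makes $c$ queries of order $k$ to the rows partitions the matrices into at most $2^c$ $k$-cylinders, one for each sequence of answers.

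**Theorem 2.4.** *(a) If a $k$-cylinder $\chi$ vanishes on every matrix with an all-ones column, then $\mathbb E\chi\le e^{-25N/L}$.*

*(b) If $F(Z)\in[0,1]$ is computed with at most $c$ queries of order $k$, then*
$$|\mathbb E_*F-\mathbb EF|\le c^2L/N+\sqrt{L/N}.$$

*Proof of Theorem 2.2.* Extend the algorithm to arbitrary label sequences, letting it stop querying and predict $+1$ if it would exceed $c$ queries.

(a) Run the algorithm on uniform instances and make each label the opposite of its prediction. Some sequence of answers has probability at least $2^{-c}$, and it determines the labels $y$. In the variables $Z_{t,i}=y_tx_{t,i}$, this event is a $k$-cylinder. Since $2^{-c}>e^{-25N/L}$, it contains a matrix with an all-ones column. The corresponding sequence is labeled by a single feature, and every prediction on it is wrong.

(b) Fix the coins and $y\in\{\pm1\}^T$. Let $F(Z)$ be the fraction of mistakes on the instances $x_{t,i}=y_tZ_{t,i}$ with labels $y$. Averaged over the coins and a uniform $y$, the value $\mathbb E_*F$ is the error rate in question. The average of $\mathbb EF$ is $1/2$, because there the labels are independent of the instances and of each other. Now apply Theorem 2.4(b). □

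The rest of this section proves Theorem 2.4.

### Complex weights on a cube:

Let $\mu$ assign a complex number to each subset of $[m]=\{1,\dots,m\}$, and let $s(\mu)=\sum_J\mu(J)$. We call $\mu$ *admissible* if either $\mu\ge0$, or there is a real $\tau\ne0$ such that

$$\operatorname{Im}\mu(J)=(-1)^{|J|}\tau\ \text{ for all }J,\qquad\sum_J|\arg\mu(J)|<\pi.\tag{2.1}$$

A function of $\mathbf J=(J_1,\dots,J_n)$, where $J_i\subseteq[m]$, *ignores $j$* if it does not depend on which of the sets $J_i$ contain $j$.

**Lemma 2.5.** *Let $m\ge1$ and let $\mu_1,\dots,\mu_n$ be admissible. Then $s(\mu_i)\ge0$. If $f_1,\dots,f_m$ are complex functions such that $|f_j|\le1$ and $f_j$ ignores $j$, then*
$$\Big|\sum_{\mathbf J}\prod_{j=1}^mf_j(\mathbf J)\prod_{i=1}^n\mu_i(J_i)\Big|\le\prod_{i=1}^ns(\mu_i).$$

*Proof.* Let $\mu$ satisfy (2.1). For $J\subseteq[m-1]$ put $\mu^0(J)=\mu(J)$, $\mu^1(J)=\mu(J\cup\{m\})$ and $a=\mu^0+\mu^1$. With $\theta_b=|\arg\mu^b(J)|$ we have $\theta_0+\theta_1<\pi$, and therefore
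$$a(J)=|\tau|(\cot\theta_0+\cot\theta_1)>0.$$
Hence $s(\mu)>0$. This also settles the case $m=1$, where $f_1$ is constant.

We proceed by induction on $m$. For $b,d\in\{0,1\}$ define $\mu^{bd}=\mu^b\,\overline{\mu^d}/a$. The weights $\mu^{00}$ and $\mu^{11}$ are nonnegative. Both $\mu^0(J)$ and $\overline{\mu^1(J)}$ have imaginary part $(-1)^{|J|}\tau$, so
$$\operatorname{Im}\mu^{01}(J)=(-1)^{|J|}\tau,\qquad|\arg\mu^{01}(J)|=\theta_0+\theta_1.$$
Thus $\mu^{01}$ and its conjugate $\mu^{10}$ are admissible on $[m-1]$. Also $\sum_{b,d}\mu^{bd}=a$, which gives $\sum_{b,d}s(\mu^{bd})=s(\mu)$.

We may assume that all $\mu_i$ satisfy (2.1). Indeed, if $\mu_i\ge0$, we can fix $J_i$, bound the remaining sum, and then sum over $J_i$.

Write $\mathbf J=(\mathbf J',\mathbf b)$, where $J_i'=J_i\setminus\{m\}$ and $b_i$ records whether $m\in J_i$. Let $f=f_1\cdots f_{m-1}$, and let $\Sigma$ be the sum in the lemma. Since $f_m$ depends only on $\mathbf J'$, the Cauchy–Schwarz inequality with weights $\prod_ia_i(J_i')$ gives
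$$|\Sigma|^2\le\prod_is(\mu_i)\cdot\sum_{\mathbf b,\mathbf d}\ \sum_{\mathbf J'}f(\mathbf J',\mathbf b)\overline{f(\mathbf J',\mathbf d)}\prod_i\mu_i^{b_id_i}(J_i').$$
By induction, each inner sum has modulus at most $\prod_is(\mu_i^{b_id_i})$. These bounds add up to $\prod_is(\mu_i)$. □

The conclusion of the lemma also holds for weights that satisfy

$$\operatorname{Im}\mu(J)=(-1)^{|J|}\tau,\qquad\operatorname{Re}\mu(J)>0\ \ (J\neq\emptyset),\qquad|\mu(\emptyset)|\sum_{J\ne\emptyset}\frac1{\operatorname{Re}\mu(J)}<1.\tag{2.2}$$

For $\tau\ne0$ such weights are admissible, because
$$\sum_{J\ne\emptyset}|\arg\mu(J)|\le\sum_{J\neq\emptyset}\frac{|\tau|}{\operatorname{Re}\mu(J)}<\frac{|\tau|}{|\mu(\emptyset)|}=\sin|\arg\mu(\emptyset)|\le\pi-|\arg\mu(\emptyset)|.$$
The case $\tau=0$ follows by continuity. Note that $\mu(\emptyset)$ may be negative.

### From $k+1$ rows to $T$ rows:

For a function $F$ of $Z$ and $h:\{\pm1\}^T\to\mathbb C$, let
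$$F[h]=\mathbb E\Big[F(Z)\prod_{i=1}^Nh(Z^i)\Big].$$
If $h$ is a probability density, this is the mean of $F$ when the columns are drawn independently from $h$.

For $R\subseteq[T]$ define the following functions of a column $v$:
$$u_R=\prod_{t\in R}(1+v_t),\qquad\ell_R=\sum_{A\subseteq R,\ |A|\le k}\ \prod_{t\in A}v_t,\qquad\nu_R=u_R-\ell_R.$$
Here $u_R$ is the density of a uniform column whose entries in $R$ are overwritten with ones, and $\ell_R$ is its part of degree at most $k$. We have $\mathbb E\nu_R=0$, and $\nu_R=0$ if $|R|\le k$. Moreover $|\ell_R|\le\beta$, where $\beta=\sum_{j\le k}\binom Tj\le T^k$.

Fix a $k$-cylinder $\chi$ and consider the polynomial
$$g(z)=\chi\Big[1+\sum_{R\subseteq[T]}z_R\,\nu_R\Big].$$
Let $e_R$ be the unit vector of the coordinate $z_R$. If $z\ge0$ and $\|z\|_1\le1/\beta$, then the function in brackets is a probability density, so $0\le g(z)\le1$. We now extend the bound $|g|\le1$ to complex points.

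Put $m=k+1$ and $C_J=(3m)^{|J|}$. Given a partition of a set $R$ into nonempty blocks $P_1,\dots,P_m$, let
$$R_J=R\setminus\bigcup_{j\in J}P_j,\qquad\Delta=\sum_{J\subseteq[m]}(-1)^{|J|}e_{R_J}.$$

**Lemma 2.6.** *Let $\rho>0$, $z\ge0$ and $\|z\|_1\le1/\beta$. If $z_{R_J}\ge\rho C_J$ for all $J\ne\emptyset$, then $|g(z+\zeta\Delta)|\le1$ for all complex $\zeta$ with $|\zeta|\le\rho$.*

*Proof.* Every monomial of $\sum_J(-1)^{|J|}u_{R_J}=\prod_j(u_{P_j}-1)$ has degree greater than $k$. Hence this function equals $\sum_J(-1)^{|J|}\nu_{R_J}$. It follows that
$$g(z+\zeta\Delta)=\chi\Big[h_0+\sum_J\mu(J)u_{R_J}\Big],$$
where $\mu(\emptyset)=\zeta$, $\mu(J)=\rho C_J+(-1)^{|J|}\zeta$ for $J\ne\emptyset$, and
$$h_0=\Big(1-\sum_Sz_S\ell_S\Big)+\Big(\sum_Sz_Su_S-\sum_{J\ne\emptyset}\rho C_Ju_{R_J}\Big)\ge0.$$
Taking means gives $\mathbb Eh_0+s(\mu)=1$. The weight $\mu$ satisfies (2.2), since $\operatorname{Re}\mu(J)\ge\rho(2m)^{|J|}$ for $J\ne\emptyset$ and $\sum_{J\ne\emptyset}(2m)^{-|J|}\le e^{1/2}-1<1$.

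Expand the product over the columns according to the set $I$ of columns that do not take the term $h_0$. The term for $I$ is
$$\mathbb E\Big[\prod_{i\notin I}h_0(Z^i)\sum_{\mathbf J=(J_i)_{i\in I}}\chi(Z_{\mathbf J})\prod_{i\in I}\mu(J_i)\Big],$$
where $Z_{\mathbf J}$ is obtained from $Z$ by overwriting the entries $R_{J_i}$ of each column $i\in I$ with ones.

Each factor of $\chi$ reads at most $k$ rows, so it misses one of the $k+1$ blocks. If it misses $P_j$, then as a function of $\mathbf J$ it ignores $j$. By Lemma 2.5, the term for $I$ has modulus at most $(\mathbb Eh_0)^{N-|I|}s(\mu)^{|I|}$. The sum of these bounds over $I$ is 1. □

Lemma 2.6 needs a background of columns that already agree with the labels on most of $R$. Such columns would help the learner. The next lemma removes them with the maximum principle. Write $\nu=\nu_{[T]}$ and $\ell=\ell_{[T]}$.

**Lemma 2.7.** *Let $\varepsilon=100/L$. Then $\varepsilon\beta\le1/4$, and every $k$-cylinder satisfies $|\chi[1+\zeta\nu]|\le1$ for all complex $\zeta$ with $|\zeta|\le\varepsilon$.*

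*Proof.* Let $\Lambda=(30m)^3$. Define $\varepsilon_n=n^{-2m\ln\Lambda}/(T\beta)$ for $n\ge m$, and $\varepsilon_n=\infty$ for $n\le k$. Since $T\beta\le T^m$ and $m\ge3$,
$$\frac{L}{T^{2m\ln\Lambda}\,T\beta}\ge T^{m(\ln(30m)-1)}>100.$$
Hence $\varepsilon\le\varepsilon_T$ and $\varepsilon\beta\le1/4$. It suffices to prove, by induction on $n=|R|$, that

$$|g(z+\zeta e_R)|\le1\quad\text{whenever}\quad z\ge0,\quad\|z\|_1\le\frac{T-n}{T\beta},\quad|\zeta|\le\varepsilon_n.\tag{2.3}$$

For $n\le k$ this holds because $\nu_R=0$. For $n\ge m$, partition $R$ into $m$ blocks of size at least $\lfloor n/m\rfloor\ge n/(2m)$. The induction step has two parts. In Part 1 we construct an analytic disc centered at $z+\zeta e_R$. In Part 2 we show that $|g|\le1$ on its boundary. The maximum principle then gives (2.3).

Part 1: Let $\rho=40\varepsilon_n$. Choose disjoint arcs $I_J$ of the unit circle, of normalized length $1/2$ for $J=\emptyset$ and $1/C_J$ otherwise. They fit because $\sum_{J\ne\emptyset}1/C_J\le e^{1/3}-1<1/2$.

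Lemma A.1 provides functions $\varphi_J$, analytic in the unit disc and continuous on its closure, such that $\varphi_J$ is real and nonnegative on the circle outside $I_J$, and
$$\varphi_\emptyset(0)=\zeta,\qquad|\varphi_\emptyset|\le\rho,$$
$$\varphi_J(0)=-\rho C_J-(-1)^{|J|}\zeta,\qquad|\varphi_J|\le20\rho C_J^3\qquad(J\ne\emptyset).$$
Define
$$z(\lambda)=z+\varphi_\emptyset(\lambda)\Delta+\sum_{J\ne\emptyset}\big(\rho C_J+\varphi_J(\lambda)\big)e_{R_J}.$$
Then $z(0)=z+\zeta e_R$. For $J\ne\emptyset$, the terms added to coordinate $R_J$ have total modulus at most
$$\rho+\rho C_J+20\rho C_J^3\le880\,\varepsilon_nC_J^3\le\varepsilon_n\Lambda^{|J|}\le\varepsilon_{|R_J|}.\tag{2.4}$$
The last step uses $|R_J|\le ne^{-|J|/(2m)}$. Since $n\ge3$, the total modulus of all added terms is at most
$$\rho+\varepsilon_n\sum_{J\ne\emptyset}\Lambda^{|J|}\le\varepsilon_n\Lambda^{2m}\le\frac1{T\beta}.\tag{2.5}$$

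Part 2: Let $|\lambda|=1$. First suppose that $\lambda$ lies in no $I_J$ with $J\ne\emptyset$. Then $z(\lambda)=z'+\varphi_\emptyset(\lambda)\Delta$, where $z'\ge0$ and $z'_{R_J}\ge\rho C_J$ for $J\neq\emptyset$. By (2.5), $\|z'\|_1\le1/\beta$. So Lemma 2.6 gives $|g(z(\lambda))|\le1$.

Now suppose that $\lambda\in I_J$ with $J\ne\emptyset$. Then $\varphi_\emptyset(\lambda)\in[0,\rho]$, and $\varphi_{J'}(\lambda)\ge0$ for all $J'\ne J$. Since $C_{J'}\ge1$, every coordinate other than $R_J$ has received a nonnegative real increment. Thus $z(\lambda)=z'+\zeta'e_{R_J}$ with $z'\ge0$. By (2.4) and (2.5),
$$|\zeta'|\le\varepsilon_{|R_J|},\qquad\|z'\|_1\le\frac{T-n+1}{T\beta}\le\frac{T-|R_J|}{T\beta}.$$
The induction hypothesis for $R_J$ gives $|g(z(\lambda))|\le1$. □

*Proof of Theorem 2.4.* We use $\mathbb E\ell=1$ and $\mathbb E\ell^2=\beta$.

(a) On every column other than the all-ones column, $\nu=-\ell$. Hence $\chi[1+\varepsilon\ell]=\chi[1-\varepsilon\nu]\le1$ by Lemma 2.7. For $|x|\le1/2$ we have $1/(1+x)\le1-x+2x^2$. By the Cauchy–Schwarz inequality,
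$$(\mathbb E\chi)^2\le\chi[1+\varepsilon\ell]\,\Big(\mathbb E\frac1{1+\varepsilon\ell}\Big)^N\le(1-\varepsilon+2\varepsilon^2\beta)^N\le e^{-\varepsilon N/2}=e^{-50N/L}.$$

(b) Let $G(\zeta)=F[1+\zeta\nu]$. The function $F$ is a combination of at most $2^c$ $k$-cylinders with coefficients in $[0,1]$, so $|G(\zeta)|\le2^c$ for $|\zeta|\le\varepsilon$. For $\zeta\in[0,\varepsilon]$ the function $1+\zeta\nu$ is a probability density, so $|G(\zeta)|\le1$. Lemma A.2 gives $|G'(0)|\le30c^2/\varepsilon\le c^2L$. On the other hand,
$$G'(0)=\sum_i\mathbb E[F\,\nu(Z^i)]=N(\mathbb E_*F-\mathbb EF)-\mathbb E\Big[F\sum_i(\ell(Z^i)-1)\Big].$$
The variables $\ell(Z^i)-1$ are independent and centered, so the last expectation has modulus at most $\sqrt{N\beta}\le\sqrt{NL}$. Dividing by $N$ completes the proof. □

## 3. Kernelization via the Perceptron

A *problem* is a pair $(\mathcal W,\mathcal X)$ of unit balls of norms, scaled so that $|\langle W,X\rangle|\le1$ for all $W\in\mathcal W$ and $X\in\mathcal X$. For matrices, $\langle W,X\rangle=\operatorname{tr}(W'X)$. We treat three cases together.

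* *Vector instances:* both norms on $\mathbb R^n$ are invariant under sign changes of the coordinates.
* *Asymmetric matrix instances:* both norms on $\mathbb R^{n\times n'}$, $n\le n'$, are invariant under $X\mapsto UXV'$ for orthogonal $U$ and $V$.
* *Symmetric matrix instances:* both norms on the symmetric $n\times n$ matrices depend only on the absolute values of the eigenvalues.

A sequence of examples $(X_t,y_t)$ with $X_t\in\mathcal X$ has *margin* $\gamma\in(0,1]$ if some $W\in\mathcal W$ satisfies $y_t\langle W,X_t\rangle\ge\gamma$ for all $t$.

In the matrix cases, let $\mathcal W_0,\mathcal X_0\subseteq\mathbb R^n$ consist of the diagonal matrices in $\mathcal W$ and $\mathcal X$, viewed as vectors. These sets are permutation invariant. In the vector case, let $\mathcal W_0=\mathcal W$ and $\mathcal X_0=\mathcal X$. In all cases both sets are closed under changing signs and zeroing coordinates. In particular, $\sum_i|w_ix_i|\le1$ for $w\in\mathcal W_0$ and $x\in\mathcal X_0$.

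**Definition 3.1.** *For $\delta>0$, the* block dimension *$D(\delta)$ is the largest $d$ for which there are disjoint sets $A_1,\dots,A_d\subseteq[n]$ and vectors $w^j\in\mathcal W_0$, $x^j\in\mathcal X_0$ such that*
$$\sum_{i\in A_j}|w^j_ix^j_i|\ge\delta\qquad(j=1,\dots,d),$$
*and either all $x^j$ are equal or all $w^j$ are equal.*

**Theorem 3.2.** *For every problem and every $\gamma\in(0,1]$ the following hold.*

*(a) Suppose an algorithm of order $k$ has mistake bound $M$ on the sequences of margin $\gamma$, and makes at most $c$ queries in the first $4M$ trials. Then $D(\gamma)\le64c^2L(k,4M)$. If it is deterministic, then $D(\gamma)\le cL(k,4M)$.*

*(b) There is a kernel for which the Perceptron has mistake bound $M=\lceil320\,D(\gamma/8)^2/\gamma^2\rceil$ on the sequences of margin $\gamma$, and uses $O(M\log(M+1))$ queries of order 2 per trial.*

Thus any algorithm of order $k$ for margin $\gamma/8$ yields a kernel Perceptron for margin $\gamma$ with at most $c^4(4M)^{O(k\log k)}/\gamma^2$ mistakes. The dimension and the rank do not enter this bound.

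The kernel is built in two lemmas. Fix $\delta>0$. A *cover* of $x\in\mathcal X_0$ is a vector $p\ge0$ such that $\sum_{i\in A}p_i\ge1$ whenever $\sum_{i\in A}|w_ix_i|\ge2\delta$ for some $w\in\mathcal W_0$. Covers of $w\in\mathcal W_0$ are defined symmetrically.

**Lemma 3.3.** *Every element of $\mathcal X_0$ or $\mathcal W_0$ has a cover with $\|p\|_1\le8D(\delta)$.*

*Proof.* Let $\mathcal F$ be the family of sets $A$ that constrain a cover of $x$. If it is empty, take $p=0$. Otherwise let $P$ be the least mass of a cover. By linear programming duality, there is a distribution on $\mathcal F$ under which each coordinate is included with probability at most $1/P$.

Draw $d=\lfloor P/4\rfloor+1$ independent sets $A_j$, each with a witness $w^j$. Delete from each set the coordinates that occur in another one. Given $A_j$, each of its coordinates is deleted with probability at most $1/4$. By Markov's inequality, $A_j$ keeps at least half of $\sum_{i\in A_j}|w^j_ix_i|$ with probability at least $1/2$. So some outcome contains at least $d/2$ disjoint sets of value at least $\delta$, and $D(\delta)\ge d/2\ge P/8$. The proof for $w$ is the same. □

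**Lemma 3.4.** *There are maps $\Phi$ on $\mathcal X$ and $\Psi$ on $\mathcal W$ into a Hilbert space such that $\|\Phi(X)\|^2,\|\Psi(W)\|^2\le8D(\delta)$ and*
$$|\langle W,X\rangle-\langle\Psi(W),\Phi(X)\rangle|\le4\delta.$$

*Proof.* Write $X=\sum_ix_iE_i$ with $0\le x\in\mathcal X_0$ and orthonormal $E_i$. For matrices this is a singular value decomposition, with $E_i=u_iv_i'$. For vectors, $E_i$ is the $i$th unit vector with a sign. Write $W=\sum_jw_jF_j$ in the same way. Let $p$ and $q$ be covers of $x$ and $w$ from Lemma 3.3.

For real $s$, let $\kappa(s)\in L^2(\mathbb R)$ be the function $t\mapsto\sqrt2\,e^{s-t}\mathbf 1[t\ge s]$. Then $\langle\kappa(s),\kappa(\tilde s)\rangle=e^{-|s-\tilde s|}$. Define
$$\Phi(X)=\sum_{i:\,x_ip_i>0}\sqrt{p_i}\,E_i\otimes\kappa\Big(\ln\frac{x_i}{\sqrt{p_i}}\Big),\qquad\Psi(W)=\sum_{j:\,w_jq_j>0}\sqrt{q_j}\,F_j\otimes\kappa\Big(\ln\frac{\sqrt{q_j}}{w_j}\Big).$$
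The norm bounds follow from orthonormality. With $\Gamma_{ij}=\langle E_i,F_j\rangle$ we have
$$\langle W,X\rangle=\sum_{i,j}\Gamma_{ij}\,x_iw_j,\qquad\langle\Psi(W),\Phi(X)\rangle=\sum_{i,j:\,x_iw_j>0}\Gamma_{ij}\min\Big\{x_iw_j,\frac{p_iq_j}{x_iw_j}\Big\}.$$
The minimum equals $x_iw_j$ unless $x_iw_j>\sqrt{p_iq_j}$. So the error is at most $\sum_{i,j}|\Gamma_{ij}|\eta_{ij}$, where
$$\eta_{ij}=x_iw_j\,\mathbf 1\big[x_iw_j>\min\{p_i,q_j\}\big].$$

Let $A=\{i:x_iw_i>p_i\}$. Since $\sum_ix_iw_i\le1$, we have $\sum_{i\in A}p_i<1$. As $p$ is a cover, $\sum_{i\in A}x_iw_i<2\delta$. The same argument applies to $q$, so $\sum_i\eta_{ii}\le4\delta$. This finishes the vector case, where $(|\Gamma_{ij}|)$ is the identity matrix.

In the matrix cases we may permute $w$ and $q$ together, so $\sum_i\eta_{i,\pi(i)}\le4\delta$ for every permutation $\pi$. If $F_j=\tilde u_j\tilde v_j'$, then $\Gamma_{ij}=(u_i'\tilde u_j)(v_i'\tilde v_j)$. By the Cauchy–Schwarz inequality, the row and column sums of $(|\Gamma_{ij}|)$ are at most 1. Such a matrix is dominated entrywise by a convex combination of permutation matrices. Hence the error is again at most $4\delta$. □

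*Proof of Theorem 3.2.* (a) Take a system as in Definition 3.1 with $\delta=\gamma$ and $d=D(\gamma)$. Below, $|x|\mathbf 1_A$ has entries $|x_i|$ on $A$ and zeros elsewhere. In the matrix cases, vectors are placed on the diagonal.

If all $w^j$ are equal, then every labeling of the $d$ instances $|x^j|\mathbf 1_{A_j}$ has margin $\gamma$. Random labels give $d\le2M\le L(k,4M)$.

If all $x^j$ equal $x$, map $v\in\{\pm1\}^d$ to the instance $\sum_jv_j|x|\mathbf 1_{A_j}$. The weight $|w^j|\mathbf 1_{A_j}$ predicts the label $v_j$ with margin $\gamma$. Queries on these instances are queries of the same order on the vectors $v$, so Corollary 2.3 applies with $N=d$.

(b) Apply Lemma 3.4 with $\delta=\gamma/8$, and write $D=D(\delta)$. A sequence of margin $\gamma$ satisfies $y_t\langle\Psi(W),\Phi(X_t)\rangle\ge\gamma/2$. If $D=0$ there is no such sequence, so let $D\ge1$.

Run the Perceptron on $\Phi(X_t)$ and read each kernel value to accuracy $1/M$. The values lie in $[-8D,8D]$, so each takes $O(\log M)$ queries. While at most $M$ mistakes are stored, the computed score is off by at most 1. Each of the first $M+1$ mistakes therefore increases the squared norm of the weight vector by at most $8D+2\le10D$. It also increases the inner product with $\Psi(W)$ by at least $\gamma/2$. After $j\le M+1$ mistakes we get $j\gamma/2\le\sqrt{8D}\sqrt{10Dj}$, and hence $j\le M$. □

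The argument for (b) works for any maps with bounded norms. This gives the following characterization.

**Corollary 3.5.** *Fix $k\ge2$ and a family of problems. Let "polynomial" mean bounded by one polynomial in $1/\gamma$ and $\log n$ over the family and all $\gamma\in(0,1]$. The following are equivalent.*

1. *For each $\gamma$, some algorithm of order $k$ learns at margin $\gamma$ with a polynomial mistake bound and polynomially many queries per trial.*
2. *The block dimension $D(\gamma)$ is polynomial.*
3. *For each $\gamma$, there are Hilbert space maps $\Phi,\Psi$ of polynomial norm with $|\langle W,X\rangle-\langle\Psi(W),\Phi(X)\rangle|\le\gamma/2$ on $\mathcal W\times\mathcal X$.*

The covers of $x$ form a convex set. In the matrix cases we may therefore average $p$ over equal singular values, and then $\Phi(X)$ does not depend on the chosen decomposition. The kernel $\langle\Phi(X),\Phi(\widetilde X)\rangle$ involves only singular values and dot products of singular vectors. So the Perceptron of Theorem 3.2(b) is rotationally invariant and kernelizable in the sense of [WKZ14], although it is not linear in $X$. As elsewhere, we count the bits of the kernel values and not the time needed to compute them.

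## 4. Example applications

### Matrix EG must pay for the rank:

In the gain game of [WKZ14], the learner chooses a density matrix $W_t$ from $X_1,\dots,X_{t-1}$ and gains $\operatorname{tr}(W_tX_t)$. Its regret is $\lambda_{\max}(\sum_tX_t)$ minus its total gain. For $r\times r$ projection matrices, Matrix EG has regret $O(\sqrt{T\log r})$. This is at most $T/8$ for a suitable $T=O(\log r)$. The kernel matrix of [WKZ14] then has up to $(rT)^2$ entries.

**Corollary 4.1.** *Suppose a learner has expected regret at most $T/8$ on every sequence of $T$ projection matrices in $\mathbb R^{r\times r}$. Suppose also that its total gain can always be computed to within $T/8$ with $c$ queries of order $k$. Then $r\le256c^2L$. If the learner and the computation are deterministic, then $r\le cL$.*

*Proof.* Take $N=r$, and let $X_t$ be diagonal with entries $(1+Z_{t,i})/2$. Let $F$ be the computed gain divided by $T$ and clipped to $[0,1]$. For uniform $Z$ the expected gain per trial is $1/2$, so $F$ has mean at most $5/8$. For every $Z$ with an all-ones column, the regret bound shows that $F$ has mean at least $3/4$. Theorem 2.4(b), averaged over the coins, gives $1/8\le c^2L/r+\sqrt{L/r}$. This implies the first claim.

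In the deterministic case, $F<3/4$ has probability at least $1/6$ under the uniform distribution. So some $k$-cylinder of measure at least $2^{-c}/6$ contains no matrix with an all-ones column. Theorem 2.4(a) gives $25r/L\le c\ln2+\ln6\le3c$. □

For fixed $k$ and $T=O(\log r)$, the factor $L$ is polylogarithmic in $r$. Thus every deterministic kernelization of every algorithm with the guarantee of Matrix EG reads at least $r/\operatorname{polylog}r$ bits. This confirms the suggestion of [WKZ14].

### No lift of low rank:

Map $\{\pm1\}^N$ in any way to sums of $s$ outer products, in any dimension. Run any algorithm, linear or not, that uses only the labels and the left and right kernel matrices, with $b$ bits per entry. In $T$ trials it makes at most $2b(sT)^2$ queries of order 2. Suppose that $b$ and its mistake bound for the single feature problem are $N^{o(1)}$. Then Corollary 2.3 gives $s\ge N^{1/2-o(1)}$ in the deterministic case and $s\ge N^{1/4-o(1)}$ in general. So the rank $N$ of the diagonal lift is optimal up to a polynomial. The same count applies to tensor lifts with a fixed number of factors.

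### Higher order kernels in exact arithmetic:

Consider kernels with at most $k$ arguments that are invariant under a common permutation of the features. Examples are the tensor kernels of [SSR17] and traces of products of diagonal lifts. On $\{\pm1\}^N$, all of them are determined by the sums $\sum_i\prod_{t\in A}x_{t,i}$ with $|A|\le k$. Reading these sums takes at most $T^k\lceil\log_2(N+1)\rceil$ queries. Hence, even with unlimited exact evaluations of such kernels, a mistake bound $M$ for the single feature problem requires
$$(4M)^{O(k\log k)}\ge N/\log^2(N+1).$$

### The $p$-norm updates:

Let $\mathcal X$ be the unit ball of the $\ell_p$ or Schatten $p$-norm, with $2\le p<\infty$, and let $\mathcal W$ be the dual ball. Then $D(\delta)=\min\{n,\lfloor\delta^{-p}\rfloor\}$. The $p$-norm Perceptron makes $O(p/\gamma^2)$ mistakes [GLS01, CCBG08]. For $n\ge\gamma^{-p}$, a deterministic algorithm of fixed order with this guarantee needs $\gamma^{-p}/(p/\gamma)^{O(1)}$ queries. Conversely, Theorem 3.2(b) gives $O((8/\gamma)^{2p}/\gamma^2)$ mistakes for every dimension and every rank. So at any fixed margin $\gamma<1$, the dimension-free price of kernelization is exponential in $p$.

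## 5. Conclusion

We proved that no kernel method of bounded order attains the mistake bounds of multiplicative updates without a cost polynomial in the number of features or the rank. For problems defined by invariant norms, we characterized efficient kernelizability by the block dimension, and showed that the kernel Perceptron is optimal up to polynomials.

The main open problem is the gap between $\sqrt N$ and $N$ for randomized algorithms. The bounds of [She14, RY15] for set disjointness have the same gap. A second question is whether the loss $T^{O(k\log k)}$, whose constant we did not optimize, can be replaced by $2^{O(k)}$. Finally, we do not know whether Corollary 3.5 holds for norms without any invariance.

## A. Analytic functions on the disc

### A.1. Two lemmas

**Lemma A.1.** *Let $I$ be an arc of the unit circle of normalized length $\alpha\in(0,1]$, and let $\zeta\in\mathbb C$. There is a function $\varphi$, analytic in the unit disc and continuous on its closure, such that $\varphi(0)=\zeta$, $|\varphi|\le10|\zeta|/\alpha^2$, and $\varphi$ is real and nonnegative on the circle outside $I$.*

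*Proof.* Let $b(\theta)$ be the symmetric tent function of height $2/\alpha$ supported on $I$. It has mean 1 and Lipschitz constant $2/(\pi\alpha^2)$. Put
$$H(\lambda)=\frac1{2\pi}\int_0^{2\pi}\frac{e^{i\theta}+\lambda}{e^{i\theta}-\lambda}\,b(\theta)\,d\theta.$$
Then $H(0)=1$. Since $b$ is Lipschitz, $H$ extends continuously to the circle. There its real part is $b$ and its imaginary part is the conjugate function
$$\frac1{2\pi}\int_0^\pi\big(b(\theta-s)-b(\theta+s)\big)\cot\frac s2\,ds.$$
We use $\cot(s/2)\le2/s$. The range $s\le\pi\alpha$ contributes at most $4/(\pi\alpha)$ by the Lipschitz bound. The remaining range contributes at most $2/(\pi\alpha)$, because $\int b=2\pi$. Hence $|H|\le3/\alpha$ on the circle, and therefore on the disc.

Write $\zeta=(x+iy)^2$ with real $x,y$, and let $\varphi=(x+iyH)^2$. On the circle outside $I$ the function $H$ is purely imaginary, so $\varphi\ge0$ there. Finally, $|\varphi|\le(x^2+y^2)(1+9/\alpha^2)\le10|\zeta|/\alpha^2$. □

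The next lemma is a version of Markov's inequality for derivatives.

**Lemma A.2.** *Let $G$ be a polynomial with $|G|\le2^c$ on the disc $|\zeta|\le\varepsilon$ and $|G|\le1$ on $[0,\varepsilon]$. Then*
$$|G(\zeta)-G(0)|\le30c^2|\zeta|/\varepsilon\qquad\text{for }|\zeta|\le\varepsilon/(10c^2).$$
*In particular, $|G'(0)|\le30c^2/\varepsilon$.*

*Proof.* For such a $\zeta$, take $\varphi$ from Lemma A.1 with $\alpha=1/c$, so that $|\varphi|\le\varepsilon$. On the circle, $|G\circ\varphi|$ is at most $2^c$ on an arc of length $1/c$ and at most 1 elsewhere. Since $\log|G\circ\varphi|$ is subharmonic, $|G(\zeta)|\le2$. Thus $|G-G(0)|\le3$ on the disc of radius $\varepsilon/(10c^2)$, and the Schwarz lemma gives the claim. □

### A.2. A consequence for set disjointness

Suppose $m$ players must decide whether sets $S_1,\dots,S_m\subseteq[n]$ have a common element, and player $j$ sees all sets except $S_j$. Sherstov [She14] proved that randomized protocols need $\Omega(\sqrt n/(2^mm))$ bits. Lemmas 2.5 and A.2 give this bound without the factor $m$.

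**Corollary A.3.** *A randomized protocol with error at most $1/3$, whose output is determined by $c$ broadcast bits and public coins, has $c\ge\sqrt n/(18\cdot2^m)$.*

*Proof.* Let $J_i=\{j:i\notin S_j\}$, so that the sets intersect iff some $J_i$ is empty. Put $\mu_\zeta(\emptyset)=\zeta$, and $\mu_\zeta(J)=1/(2^m-1)+(-1)^{|J|}\zeta$ for $J\ne\emptyset$. Then $s(\mu_\zeta)=1$, and (2.2) holds for $|\zeta|\le\varepsilon=4^{-m}$.

For $\zeta\in[0,\varepsilon]$, let $G(\zeta)$ be the probability that the protocol reports an intersection when the $J_i$ are drawn independently from $\mu_\zeta$. This is a polynomial in $\zeta$. By Lemma 2.5, applied to each transcript, it satisfies the hypotheses of Lemma A.2.

If $3/n>\varepsilon/(10c^2)$, then $c^2>\varepsilon n/30$ and we are done. Otherwise,
$$0.3\le\tfrac23(1-e^{-3})-\tfrac13\le G(3/n)-G(0)\le\frac{90c^2}{\varepsilon n},$$
so $c^2\ge\varepsilon n/300$. □

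## References

[AKR18] A. Andoni, R. Krauthgamer, and I. Razenshteyn. Sketching and embedding are equivalent for norms. *SIAM Journal on Computing*, 47(3), 2018.

[ALMW26] Y. Ashlagi, R. Livni, S. Moran, and T. Waknine. Margin in abstract spaces. arXiv:2603.07221, 2026.

[BES02] S. Ben-David, N. Eiron, and H. U. Simon. Limitations of learning via embeddings in Euclidean half spaces. *Journal of Machine Learning Research*, 3, 2002.

[BGV92] B. E. Boser, I. M. Guyon, and V. N. Vapnik. A training algorithm for optimal margin classifiers. In *Proc. COLT*, 1992.

[BNS92] L. Babai, N. Nisan, and M. Szegedy. Multiparty protocols, pseudorandom generators for logspace, and time-space trade-offs. *Journal of Computer and System Sciences*, 45(2), 1992.

[CCBG08] G. Cavallanti, N. Cesa-Bianchi, and C. Gentile. Linear algorithms for online multitask classification. In *Proc. COLT*, 2008.

[CD23] J. A. Chávez-Domínguez. Uniform homeomorphisms between spheres of unitarily invariant ideals. arXiv:2305.07169, 2023.

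[GLS01] A. J. Grove, N. Littlestone, and D. Schuurmans. General convergence results for linear discriminant updates. *Machine Learning*, 43(3), 2001.

[JP11] M. Jarnicki and P. Pflug. *Separately Analytic Functions*. European Mathematical Society, 2011.

[KMS19] A. Kumar, R. Meka, and A. Sahai. Leakage-resilient secret sharing against colluding parties. In *Proc. FOCS*, 2019.

[KMZ20] A. Kumar, R. Meka, and D. Zuckerman. Bounded collusion protocols, cylinder-intersection extractors and leakage-resilient secret sharing. ECCC report TR20-055, 2020.

[KRS05] R. Khardon, D. Roth, and R. A. Servedio. Efficiency versus convergence of Boolean kernels for on-line learning algorithms. *Journal of Artificial Intelligence Research*, 24, 2005.

[Lit88] N. Littlestone. Learning quickly when irrelevant attributes abound: A new linear-threshold algorithm. *Machine Learning*, 2(4), 1988.

[Ng04] A. Y. Ng. Feature selection, L1 vs. L2 regularization, and rotational invariance. In *Proc. ICML*, 2004.

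[OS94] E. Odell and T. Schlumprecht. The distortion problem. *Acta Mathematica*, 173, 1994.

[RY15] A. Rao and A. Yehudayoff. Simplified lower bounds on the multiparty communication complexity of disjointness. In *Proc. CCC*, 2015.

[Sha14] O. Shamir. Fundamental limits of online and distributed algorithms for statistical learning and estimation. In *Proc. NIPS*, 2014.

[She14] A. A. Sherstov. Communication lower bounds using directional derivatives. *Journal of the ACM*, 61(6), 2014.

[SSR17] S. Salzo, J. A. K. Suykens, and L. Rosasco. Solving $\ell^p$-norm regularization with tensor kernels. arXiv:1707.05609, 2017.

[TRW05] K. Tsuda, G. Rätsch, and M. K. Warmuth. Matrix Exponentiated Gradient updates for on-line learning and Bregman projection. *Journal of Machine Learning Research*, 6, 2005.

[TW03] E. Takimoto and M. K. Warmuth. Path kernels and multiplicative updates. *Journal of Machine Learning Research*, 4, 2003.

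[WKZ14] M. K. Warmuth, W. Kotłowski, and S. Zhou. Kernelization of matrix updates, when and how? *Theoretical Computer Science*, 558, 2014.

[WV05] M. K. Warmuth and S. V. N. Vishwanathan. Leaving the span. In *Proc. COLT*, 2005.
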